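# Gradient Descent in an Ideal Basis: Optimal Step-Sizes and Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Guo and Fattahi proved that gradient descent (GD) learns a nonlinear model to the accuracy $\alpha$ of its initialization scale, provided that the coefficients of the model in an orthonormal basis of size $d$ have orthogonal gradients and satisfy gradient dominance with exponent $\gamma\in[1/2,1]$. Their theorem requires $\tilde O(\sqrt d\,\alpha^{1-4\gamma})$ iterations. We determine the worst-case complexity under the same hypotheses. It is $\Theta(\alpha^{-2\gamma})$ for $\gamma>1/2$ and $\Theta(\alpha^{-1}\log(1/\alpha))$ for $\gamma=1/2$, with no dependence on $d$. Our upper bound extends to infinite bases, infinitely supported targets, and nearly orthogonal gradients. If the hypotheses also hold between the iterates, the admissible step-size grows from order $\alpha$ to order $\sqrt\alpha$, and this is again optimal. Finally, we address their conjecture on orthogonal symmetric tensor decomposition. We prove that GD with constant step-size and polynomially small *random* initialization learns the components incrementally and reaches an error linear in $\alpha$.

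## 1 Introduction

Training a nonlinear model from a small initial point is a delicate process: the iterates pass close to several saddle points, and a small displacement can decide whether they leave. How large can the steps of GD be before the process breaks down? Classical theory allows any step below the inverse smoothness constant, but promises only stationarity (Nesterov, 2004). Trajectory analyses prove recovery, but each relies on the algebra of a particular model (Vaškevičius et al., 2019; Stöger and Soltanolkotabi, 2021).

Ma, Guo and Fattahi (2022) gave an answer that does not depend on the model. They expand it in an orthonormal function basis and assume that the coefficient gradients are orthogonal (*gradient independence*) and not too small (*gradient dominance*). Their main theorem then gives global convergence. It needs a finite basis, exact orthogonality, and a step-size that shrinks with the size of the basis and like $\alpha^{2\gamma}$. We know of no later improvement. In this work, we determine which of these restrictions are necessary.

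**Motivating example:** Take a model with two coefficients, $\beta_1=\varphi$ and $\beta_2=(2-\rho)_+^2$, where $(\rho,\varphi)$ are polar coordinates in the plane. The two gradients are orthogonal everywhere, and gradient flow drives both coefficients from $\alpha$ to the target value $1$. GD, however, moves along tangents to circles. While it learns $\beta_1$, it drifts outward by a distance proportional to its step-size $\eta$. If $\eta\gg\sqrt\alpha$, it crosses the circle $\rho=2$ and never learns $\beta_2$. So the step-size must depend on $\alpha$ even in an ideal basis. We will see that, among bases that are ideal on a whole region, this example has the worst possible dependence.

### 1.1 Main Contributions

- **Dimension-free convergence with larger steps:** Under the hypotheses of Ma et al., a step-size of order $\alpha$ suffices for every $\gamma$ and every basis size (Theorem 1). If the hypotheses also hold between iterates, order $\sqrt\alpha$ suffices (Theorem 2). Neither result needs independence among the residual coefficients.
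- **Matching lower bounds:** Both step-size thresholds, the tolerated deviation from orthogonality, and the time spent near the initial point have the optimal order in $\alpha$ (Theorem 3).
- **Tensor decomposition from random initialization:** We remove the assumption that the initial point is aligned with the unknown components. We also improve the error bound from order $\alpha^{1/(2l)}$ to order $\alpha$, where $l$ is the order of the tensor (Theorem 4).

The table lists the number of iterations needed for error $O(\alpha)$, with all parameters other than $\alpha$ and $d$ fixed.

| Result | Hypotheses | $\gamma=1/2$ | $1/2<\gamma\le1$ |
|---|---|---|---|
| Ma et al., Theorem 1 | at the iterates | $\sqrt d\,\alpha^{-1}\log\frac d\alpha\log\frac1\alpha$ | $\sqrt d\,\alpha^{1-4\gamma}\log\frac d\alpha$ |
| Theorem 1 | at the iterates | $\alpha^{-1}\log\frac1\alpha$ (optimal) | $\alpha^{-2\gamma}$ (optimal) |
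| Theorem 2 | along the path, with a bound on the residual gradients | $\alpha^{-1/2}\log^{3/2}\frac1\alpha$ | $\alpha^{1/2-2\gamma}$ (optimal) |

The discussion after the theorem of Ma et al. quotes the $\alpha$-dependence of the second row. That dependence does not follow from their theorem: substituting its step-size into its iteration bound gives the first row.

## 2 General Framework: Nearly Ideal Bases

Let $\{\phi_i\}_{i\in\mathcal I}$ be a finite or countable orthonormal family in $L^2(\mathcal D)$, where $\mathcal D$ is the input distribution. Consider a model $f_\theta=\sum_i\beta_i(\theta)\phi_i$ with $\theta\in\mathbb R^m$. With $\beta_i^\star=\mathbb E[y\phi_i(x)]$, the expected loss is

$$\mathcal L(\theta)=\tfrac12\mathbb E[(f_\theta(x)-y)^2]=\tfrac12\|\beta(\theta)-\beta^\star\|^2+\text{const}.$$

GD is the iteration $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. For non-integer $t$, we define $\theta_t$ by linear interpolation. The error is $R_t=\|\beta(\theta_t)-\beta^\star\|$, which equals $\|f_{\theta_t}-f_{\theta^\star}\|_{L^2(\mathcal D)}$ in the setting of Ma et al.

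The *signal* is a set $\mathcal S=\{1,\dots,k\}$ with $\beta_1^\star\ge\dots\ge\beta_k^\star>0$, and the *residual* is $\mathcal E=\mathcal I\setminus\mathcal S$. We allow $\beta^\star_{\mathcal E}\neq0$.

**Assumption 1 (Boundedness and smoothness).** The iterates lie in a convex set $\Theta$ on which $\beta:\Theta\to\ell^2(\mathcal I)$ is differentiable. On $\Theta$, we have $\|\beta\|,\|\beta^\star\|\le L_f$, and the Jacobian $J$ satisfies $\|J\|\le L_g$ and is $L_H$-Lipschitz in operator norm.

By Bessel's inequality, this follows from the $L^2$ bounds on $f_\theta,\nabla f_\theta,\nabla^2f_\theta$ assumed by Ma et al. The next assumption is their condition on the initial point.

**Assumption 2 (Initialization).** We have $\beta_i(\theta_0)\ge C_1\alpha>0$ for $i\in\mathcal S$, and $\|\beta(\theta_0)\|\le C_2\alpha\le\beta_k^\star/2$.

**Definition 1 (Nearly ideal basis).** Fix $C>0$, $\gamma\in[1/2,1]$ and $\delta\in[0,1/2]$. Let $V_i=\operatorname{span}\{\nabla\beta_i(\theta)\}$ for $i\in\mathcal S$, and let $V_0=\operatorname{span}\{\nabla\beta_j(\theta):j\in\mathcal E\}$. The basis is *$\delta$-independent* at $\theta$ if

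$$(1-\delta)\sum_{i=0}^k\|v_i\|^2\le\Big\|\sum_{i=0}^kv_i\Big\|^2\le(1+\delta)\sum_{i=0}^k\|v_i\|^2\qquad\text{for all }v_i\in V_i.$$

It is *$\delta$-ideal* at $\theta$ if it also satisfies gradient dominance:

$$\|\nabla\beta_i(\theta)\|\ge C|\beta_i(\theta)|^\gamma\qquad\text{for all }i\in\mathcal S.$$

Pairwise orthogonality of all coefficient gradients implies $0$-independence. Definition 1 is weaker even for $\delta=0$, since it does not restrict the angles between residual gradients. This matters for infinite bases, as $\mathbb R^m$ contains at most $m$ nonzero orthogonal vectors.

Throughout, we use the constants

$$\lambda=\frac{C^2(\beta_k^\star)^{2\gamma}}{64},\qquad L=\max\{L_g^2+2L_fL_H,\ \lambda\},$$

$$\tau=\frac{256}{C^2\beta_k^\star}\int_{C_1\alpha}^{\beta_k^\star}\frac{ds}{s^{2\gamma}}+\frac4\lambda\log\frac{R_0}{C_1\alpha},\qquad T=\lceil\tau/\eta\rceil.$$

As $\alpha\to0$, we have $\tau\asymp\log(1/\alpha)$ for $\gamma=1/2$ and $\tau\asymp\alpha^{1-2\gamma}$ for $\gamma>1/2$. We write $\Delta_i=\beta_i-\beta_i^\star$ for $i\in\mathcal S$, and $\Delta_0=\beta_{\mathcal E}-\beta_{\mathcal E}^\star$.

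**Proposition 1 (Envelope of the coefficient errors).** Let Assumption 1 hold and $\eta\le1/L$. Set $A_0\equiv0$, and consider either of the following cases.

- (a) The basis is $\delta$-independent at $\theta_t$ for all integers $t\in[0,T]$. For $i\in\mathcal S$, set $A_i(t)=\eta\sum_{s<t}\|\nabla\beta_i(\theta_s)\|^2$. Set $W=\sqrt2\,\delta R_0$ and $B=\eta L_HR_0^2/2$.
- (b) The basis is $\delta$-independent at $\theta_t$ for all real $t\in[0,T]$. For $i\in\mathcal S$, set $A_i(t)=\eta\int_0^t\|\nabla\beta_i(\theta_s)\|^2ds$. Set $W=3(\delta+\eta L)R_0$ and $B=0$.

Then, for the same values of $t$ and all $0\le i\le k$,

$$\|\Delta_i(\theta_t)\|\le\Big(e^{-A_i(t)}\|\Delta_i(\theta_0)\|^2+W^2\Big)^{1/2}+B.\tag{1}$$

The perturbations $W$ and $B$ depend on neither the number of iterations nor the size of the basis. The proof charges each step's error to the decrease of the loss in that step, so long plateaus cost nothing. In case (b), discretization acts like an extra deviation $\eta L$ from orthogonality.

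**Theorem 1 (Convergence with a nearly ideal basis at the iterates).** Let Assumptions 1 and 2 hold, and let the basis be $\delta$-ideal at $\theta_0,\theta_1,\dots,\theta_T$. Suppose that

$$\eta\le\min\Big\{\frac1L,\ \frac{C_1\alpha}{4L_HR_0^2}\Big\},\qquad\delta\le\frac{\sqrt{C_1\alpha\beta_k^\star}}{3R_0}.$$

Then, for every integer $t\ge T$,

$$R_t\le\|\beta_{\mathcal E}^\star\|+3C_2\alpha+2\delta R_0.$$

The setting of Ma et al. is the special case $\delta=0$, $\beta_{\mathcal E}^\star=0$, $|\mathcal I|=d$. In that case, Theorem 1 allows a step-size larger than theirs by a factor of order $\sqrt d\,\alpha^{1-2\gamma}\log(d/\alpha)$.

When the gradient conditions come from the structure of the model, they also hold between iterates. Much larger steps are then possible.

**Theorem 2 (Convergence with a nearly ideal basis along the path).** Let Assumptions 1 and 2 hold, and let the basis be $\delta$-ideal at $\theta_t$ for all real $t\in[0,T]$. Suppose that

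$$\delta+\eta L\le\frac{\sqrt{C_1\alpha\beta_k^\star}}{5R_0}.$$

Then the following hold for every integer $t\ge T$.

- We have $R_t\le\|\beta_{\mathcal E}^\star\|+2C_2\alpha+3(\delta+\eta L)R_0$.
- Suppose also that $\beta_{\mathcal E}^\star=0$, that the Jacobian $J_0$ of $\beta_{\mathcal E}$ satisfies $\|J_0\|\le C'\|\beta_{\mathcal E}\|^\gamma$ along the path, and that $12C'R_0\sqrt\tau\,(\delta+\eta L)\le(C_2\alpha)^{1-\gamma}$. Then $R_t\le3C_2\alpha$.

The second statement allows $\eta\asymp\sqrt\alpha$ for $\gamma>1/2$, and $\eta\asymp\sqrt{\alpha/\log(1/\alpha)}$ for $\gamma=1/2$.

**How sharp are Theorems 1 and 2?** Two coefficients are enough to show that the thresholds cannot be improved.

**Theorem 3 (Lower bounds).** Let $\gamma\in[1/2,1]$, $C=1/5$, $\alpha\le1/100$ and $\eta\le1/4$. In each case below, there is an instance with $k\le2$, $\mathcal E=\emptyset$, $\beta_i(\theta_0)=\alpha$ and $\beta_i^\star=1$. It satisfies Assumption 1 with absolute constants, and its target is attained in $\Theta$.

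- (a) If $\eta\ge\alpha$: the model is $C^\infty$ and $0$-ideal at every iterate, but $\beta_2(\theta_t)\le\alpha$ at every iterate.
- (b) If $\eta\ge512\sqrt\alpha$: the model is $0$-ideal on all of $\Theta$, but $\beta_2(\theta_t)\le\alpha$ at every iterate.
- (c) If $16\sqrt\alpha\le\delta\le1/2$: the model is $\delta$-ideal on all of $\Theta$, but $\beta_2(\theta_t)\le\alpha$ at every iterate.
- (d) The model is $0$-ideal on all of $\Theta$, and $R_t\le1/2$ requires at least $\frac1{2\eta}\int_\alpha^{1/2}s^{-2\gamma}ds$ iterations.

Consider a constant step-size $\eta\le1/4$ that succeeds on all instances with these constants. Under the hypotheses of Ma et al., part (a) forces $\eta<\alpha$, and part (d) then gives the second row of the table as a lower bound. Parts (b) and (d) do the same for the third row, except for a gap of $\sqrt{\log(1/\alpha)}$ when $\gamma=1/2$.

Part (c) bears on the small cosines that Ma et al. measured in neural networks. A small constant bound on these cosines does not by itself guarantee convergence from small initialization. The threshold has order $\sqrt\alpha$.

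## 3 Application: Orthogonal Symmetric Tensor Decomposition

Let $l\ge3$ and $\mathcal T^\star=\sum_{j=1}^r\sigma_jz_j^{\otimes l}$, where $z_1,\dots,z_d$ is an orthonormal basis of $\mathbb R^d$. By rescaling, we take $\sigma_j\in[1/\kappa,1]$. We run GD on

$$\mathcal L(U)=\tfrac12\|\mathcal T_U-\mathcal T^\star\|_F^2,\qquad\mathcal T_U=\sum_{i=1}^{r'}u_i^{\otimes l}.$$

The basis coefficients are $\beta_\Lambda(U)=\langle\mathcal T_U,z_{j_1}\otimes\dots\otimes z_{j_l}\rangle$ for $\Lambda=(j_1,\dots,j_l)$. The signal indices are $\Lambda_j=(j,\dots,j)$ for $j\le r$. This basis is not ideal, so the problem needs a separate argument.

Ma et al. proved convergence when every $u_i(0)$ is nearly parallel to $z_i$, and conjectured an extension to random initialization. We take independent initial vectors $u_i(0)\sim\mathcal N(0,\alpha^{2/l}I_d)$.

For $i\le r'$ and $j\le r$, define the signed *escape time*

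$$T_{ij}=\frac1{\eta\,l(l-2)\,\sigma_j\langle u_i(0),z_j\rangle^{l-2}}.$$

The *greedy matching* repeatedly selects the smallest positive entry of the array $(T_{ij})$ and deletes its row and column. This rule is known from related models (Ben Arous et al., 2024; Ren et al., 2025; Yarotsky et al., 2026). Let $T_j$ be the entry selected in column $j$, and let $T_{\max}=\max_jT_j$.

**Proposition 2 (Incremental learning from random initialization).** For every $l\ge3$, there are constants $c_l>c_l'>0$ with the following property. Let $p\in(0,1/2]$ and $N=dr'\kappa/p$. Suppose that $r'\ge r$ if $l$ is even, and $r'\ge r+\log_2(r/p)$ if $l$ is odd. Let $\alpha\le N^{-c_l}$, $\eta\le1/(4l^2)$ and $\omega=\alpha^{1/(3l)}$.

With probability at least $1-p$, the greedy matching selects an entry in every column, and for all iterations $t\le2T_{\max}$:

- $|\beta_{\Lambda_j}(U_t)|\le\omega$ if $t\le(1-\omega)T_j$;
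- $|\beta_{\Lambda_j}(U_t)-\sigma_j|\le\omega$ if $t\ge(1+\omega)T_j$;
- $|\beta_\Lambda(U_t)|\le\omega$ for every $\Lambda\notin\{\Lambda_1,\dots,\Lambda_r\}$.

**Theorem 4.** Under the conditions of Proposition 2 and on the same event, $T_{\max}\le N^{c_l'}\eta^{-1}\alpha^{-(l-2)/l}$, and

$$\|\mathcal T_{U_t}-\mathcal T^\star\|_F\le N^{c_l'}\alpha\qquad\text{for all iterations }(1+\omega)T_{\max}\le t\le2T_{\max}.$$

For fixed $l$, GD therefore reaches Frobenius error $\epsilon$ in $\operatorname{poly}(N)\,\epsilon^{-(l-2)/l}$ iterations. Theorem 4 of Ma et al. bounds the squared error by a multiple of $\alpha^{1/l}$, which gives order $\epsilon^{-2(l-2)}$ iterations from an aligned point. For even $l$, our result needs no overparameterization. We have not optimized $c_l$ or $c_l'$, and we make no claim about iterations after $2T_{\max}$.

## A Related Work

**GD for general nonlinear models.** The basis decomposition, gradient independence and gradient dominance are due to Ma et al. (2022). Li et al. (2022) study gradient flow under a related structural condition, commuting parametrization. Elkabetz and Cohen (2021) bound the distance between GD and gradient flow in terms of the curvature along the trajectory. We also view GD as a perturbed flow, but we control only the coefficient errors and never need the two trajectories to be close.

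Summing second-order errors over the iterations is a familiar way to prove approximate conservation laws (Du et al., 2018). The last stage of our general proof is the standard Polyak–Łojasiewicz argument (Karimi et al., 2016).

**GD for tensor decomposition.** Wang et al. (2020) and Ge et al. (2021) analyze modified dynamics with re-initialization. Zhou et al. (2026) treat orthogonal multi-index models by a modified gradient flow with weight decay. Ben Arous et al. (2024) and Ren et al. (2025) obtain greedy selection in high dimension. The latter work uses a 2-homogeneous network and an SGD step-size that is polynomially small in $d$.

The closest result to Theorem 4 is that of Yarotsky et al. (2026). For the asymmetric CP model with a full-rank diagonal target, they prove that gradient flow follows the greedy matching in the limit of vanishing initialization at fixed dimension. Our result concerns the symmetric model and covers low-rank targets, constant step-size, polynomially small initialization, and an explicit error bound. The coordinates and the doubling argument in Appendix D follow Ma et al.

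## B Proofs for General Framework

For $0\le i\le k$, let $J_i$ be the Jacobian of $\Delta_i$, and let $P_i$ be the orthogonal projection onto $V_i$. Set $g_i=J_i^*\Delta_i\in V_i$ and $g=\nabla\mathcal L=\sum_ig_i$.

By Assumption 1, $g$ is $L$-Lipschitz. For $\eta\le1/L$, the descent lemma gives

$$R_{t+1}^2\le R_t^2-\eta\|g(\theta_t)\|^2,\qquad\text{hence}\qquad\sum_t\eta\|g(\theta_t)\|^2\le R_0^2.\tag{2}$$

Let $\Sigma:\bigoplus_iV_i\to\mathbb R^m$ be the summation map, so that $\Sigma^*v=(P_iv)_i$. Then $\delta$-independence says that $\|\Sigma^*\Sigma-I\|\le\delta$. Applying this to $(g_i)_i$ and using $\delta\le1/2$, we obtain

$$\sum_i\|g_i\|^2\le2\|g\|^2,\qquad\|P_ig-g_i\|\le\sqrt2\,\delta\|g\|.\tag{3}$$

### B.1 Proof of Proposition 1

**Case (a).** Evaluate all quantities at $\theta_t$, and let $w_i=P_ig-g_i$. We have $J_ig=J_i(g_i+w_i)$ and $\eta\|J_i\|^2\le1$. Therefore,

$$\begin{aligned}\|\Delta_i-\eta J_ig\|^2&\le\|\Delta_i\|^2-2\eta\langle g_i,g_i+w_i\rangle+\eta\|g_i+w_i\|^2\\&=\|\Delta_i\|^2-\eta\|g_i\|^2+\eta\|w_i\|^2.\end{aligned}$$

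Set $p_t=A_i(t+1)-A_i(t)\in[0,1]$. Then $\eta\|g_i\|^2\ge p_t\|\Delta_i\|^2$, with equality for $i\in\mathcal S$. Taylor's theorem and (3) give

$$\|\Delta_i(\theta_{t+1})\|\le\Big((1-p_t)\|\Delta_i(\theta_t)\|^2+2\delta^2\eta\|g\|^2\Big)^{1/2}+\tfrac12L_H\eta^2\|g\|^2.$$

Define $X_0=\|\Delta_i(\theta_0)\|$, $B_0=0$, and

$$X_{t+1}^2=(1-p_t)X_t^2+2\delta^2\eta\|g(\theta_t)\|^2,\qquad B_{t+1}=B_t+\tfrac12L_H\eta^2\|g(\theta_t)\|^2.$$

For $c\ge0$, the map $x\mapsto((1-p_t)x^2+c)^{1/2}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. By induction, $\|\Delta_i(\theta_t)\|\le X_t+B_t$. By (2), $X_t^2\le e^{-A_i(t)}X_0^2+W^2$ and $B_t\le B$. This proves (1).

**Case (b).** For non-integer $s$, let $\bar g=g(\theta_{\lfloor s\rfloor})$, and evaluate all other quantities at $\theta_s$. Then $\|g-\bar g\|\le\eta L\|\bar g\|$, so $\|g\|\le2\|\bar g\|$. By (3), the vector $w_i=P_i\bar g-g_i$ satisfies

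$$\|w_i\|\le(2\sqrt2\,\delta+\eta L)\|\bar g\|\le\bar w(s):=3(\delta+\eta L)\|\bar g\|.$$

By (2), $\eta\int_0^T\bar w^2\le W^2$. Moreover,

$$\frac d{ds}\|\Delta_i\|^2=-2\eta\langle g_i,g_i+w_i\rangle\le-\eta\|g_i\|^2+\eta\bar w^2\le-A_i'(s)\|\Delta_i\|^2+\eta\bar w^2.\tag{4}$$

Integrating gives (1). $\square$

### B.2 Proofs of Theorems 1 and 2

Let $a=C_1\alpha$. Assumption 2 gives $a\le C_2\alpha\le\beta_k^\star/2\le R_0$. In particular, the hypothesis of Theorem 2 implies $\eta L\le1$. We use case (a) of Proposition 1 for Theorem 1 and case (b) for Theorem 2. In both cases, the hypotheses give

$$\frac{W^2}{2\beta_k^\star}+B\le\frac a4.\tag{5}$$

**Step 1: A monotone lower bound on each signal.** Fix $i\in\mathcal S$. Let $b=\beta_i^\star$ and $z(t)=2a+bA_i(t)$. We have $|\Delta_i(\theta_0)|\le b-a\le be^{-a/b}$. Combining (1) and (5) with the inequality $\sqrt Y\le(b^2+Y)/(2b)$ yields

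$$\beta_i(\theta_t)\ge b-\big(b^2e^{-z(t)/b}+W^2\big)^{1/2}-B\ge\frac b2\big(1-e^{-z(t)/b}\big)-\frac a4.$$

Since $1-e^{-x}\ge\frac12\min\{x,1\}$ for $x\ge0$, and $\min\{z(t),b\}\ge2a$, we conclude that

$$\beta_i(\theta_t)\ge\tfrac18\min\{z(t),b\}.\tag{6}$$

**Step 2: Growth of the signals.** Let $c=\eta C^2\beta_k^\star/64$. Gradient dominance and (6) give

$$z(t+1)\ge z(t)+c\min\{z(t),\beta_k^\star\}^{2\gamma}$$

for integers $t<T$. In case (b), we have also used that $z$ is nondecreasing.

Suppose that $z(t)<\beta_k^\star$. Then $cz(t)^{2\gamma-1}\le\eta\lambda\le1$. Hence the interval $[z(t),z(t)+cz(t)^{2\gamma}]$ lies in $[2a,2\beta_k^\star]$, and the integral of $s^{-2\gamma}$ over it is at least $c/4$. For different $t$, these intervals have disjoint interiors. The number of such $t$ is therefore at most

$$\frac4c\int_{2a}^{2\beta_k^\star}\frac{ds}{s^{2\gamma}}\le\frac{256}{\eta C^2\beta_k^\star}\int_a^{\beta_k^\star}\frac{ds}{s^{2\gamma}}=:n_1.$$

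Thus, for $\lfloor n_1\rfloor\le t<T$ and every $i\in\mathcal S$, we have $\beta_i(\theta_t)\ge\beta_k^\star/8$ and $\|\nabla\beta_i(\theta_t)\|^2\ge\lambda$.

**Step 3: Linear convergence.** Let $E$ be the maximum of $\|\Delta_0(\theta_t)\|$ over integers $t\le T$. For $\lfloor n_1\rfloor\le t<T$, (3) gives

$$\|g(\theta_t)\|^2\ge\tfrac12\sum_{i\in\mathcal S}\|g_i\|^2\ge\tfrac\lambda2(R_t^2-E^2).$$

By (2), $R_{t+1}^2-E^2\le(1-\eta\lambda/2)(R_t^2-E^2)$. There are at least $\frac4{\eta\lambda}\log(R_0/a)$ such steps, so $R_T^2\le E^2+a^2$. Since $R_t$ is nonincreasing,

$$R_t\le E+a\qquad\text{for all integers }t\ge T.\tag{7}$$

**Step 4: The residual.** By (1) with $i=0$, we have $E\le\|\beta_{\mathcal E}^\star\|+C_2\alpha+W+B$. Together with (7), this proves Theorem 1 and the first statement of Theorem 2.

For the second statement, let $\bar a=C_2\alpha$. The first term of $\tau$ is at least $2/\lambda\ge\eta$, so $\eta T\le2\tau$. The equality in (4) gives

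$$\frac d{ds}\|\Delta_0\|^2\le2\eta\|g_0\|\bar w\le2\eta C'\|\Delta_0\|^{1+\gamma}\bar w.$$

By hypothesis, $C'\sqrt\tau\,W\le\bar a^{1-\gamma}/4$. Up to the first time in $[0,T]$ at which $\|\Delta_0\|=2\bar a$, the Cauchy–Schwarz inequality therefore gives

$$\|\Delta_0\|^2\le\bar a^2+8C'\bar a^{1+\gamma}\sqrt{2\tau}\,W\le(1+2\sqrt2)\bar a^2<4\bar a^2.$$

So no such time exists. Hence $E\le2\bar a$, and (7) completes the proof. $\square$

## C Proof of Theorem 3

A map $\beta$ with values in $\mathbb R^k$ defines a model through any $k$ orthonormal functions, so it suffices to construct $\beta$.

**Part (a).** We first prescribe a trajectory and then build a model that produces it. Let $n=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$, and define

$$x_t=1-(1-\alpha)(1-\eta)^t,\qquad v_t=(1-t/n)_+,$$

$$s_0=1,\qquad s_{t+1}=s_t+2\eta(1-\alpha v_t^2)v_t,\qquad\Psi_t=s_t-v_t.$$

Then $s_t\in[1,2]$, $\Psi_0=0$, and $\Psi_t$ is constant for $t\ge n$. For $t<n$, we have $0\le\Psi_{t+1}-\Psi_t\le6\eta$ and $x_{t+1}-x_t\ge\eta/4$.

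Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set

$$\Psi(x)=\sum_{t<n}(\Psi_{t+1}-\Psi_t)\,\chi\Big(\frac{x-x_t}{x_{t+1}-x_t}\Big).$$

Then $\Psi(x_t)=\Psi_t$ and $\Psi'(x_t)=0$ for every $t$. Also $0\le\Psi\le2$, $|\Psi'|=O(1)$ and $|\Psi''|=O(1/\eta)$.

Fix a smooth function $\zeta$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. On $\Theta=[-1,1]^2$, define

$$\beta_1(x,u)=x,\qquad\beta_2(x,u)=\big(u-\sqrt\alpha\,\zeta(u/\sqrt\alpha)\Psi(x)\big)^2.$$

For $|u|\ge4\sqrt\alpha$, we have $\beta_2=u^2$, so the target is attained at $(1,1)$. For $|u|\le4\sqrt\alpha$, we have $\beta_2=\alpha G(\Psi(x),u/\sqrt\alpha)$ for a fixed smooth function $G$ on a compact set. Hence the first derivatives of $\beta_2$ are $O(1)$, and its second derivatives are $O(1+\alpha/\eta)=O(1)$.

At the point $(x_t,\sqrt\alpha s_t)$, we have

$$\beta_2=\alpha v_t^2,\qquad\nabla\beta_1=(1,0),\qquad\nabla\beta_2=(0,2\sqrt\alpha\,v_t).$$

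So the basis is $0$-ideal there, and one step of GD leads to $(x_{t+1},\sqrt\alpha s_{t+1})$. Starting from $(\alpha,\sqrt\alpha)$, we obtain $\beta_2(\theta_t)=\alpha v_t^2\le\alpha$ for all $t$.

**Part (b).** Use polar coordinates on the convex set $\Theta=\{\rho\cos\varphi\ge1/2,\ \rho\le3\}$. Let $v=2-\rho$, $\beta_1=\varphi$ and $\beta_2=v_+^2$. The gradients are bounded, Lipschitz and orthogonal, with norms $1/\rho$ and $2v_+$. Hence the basis is $0$-ideal with $C=1/5$. The target is attained at $\rho=\varphi=1$.

Start from $\rho_0=2-\sqrt\alpha$ and $\varphi_0=\alpha$. With $q=(1-v_+^2)v_+$, GD reads

$$\rho_{t+1}^2=(\rho_t-2\eta q_t)^2+\frac{\eta^2(1-\varphi_t)^2}{\rho_t^2},\qquad\varphi_{t+1}-\varphi_t=\arctan\frac{\eta(1-\varphi_t)}{\rho_t(\rho_t-2\eta q_t)}.$$

We show by induction that $\rho_t\ge\rho_0$ and $0\le\varphi_t\le1$. These bounds imply $0\le q_t\le\sqrt\alpha$ and

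$$\frac{\eta(1-\varphi_t)}{2\rho_t^2}\le\varphi_{t+1}-\varphi_t\le\eta(1-\varphi_t).$$

If $\rho_t\ge2$, then $q_t=0$ and $\rho_{t+1}\ge\rho_t$. If $\rho_t<2$ and $t\le1/(4\eta)$, then $\varphi_t\le1/2$ and

$$\rho_{t+1}^2-\rho_t^2\ge-8\eta\sqrt\alpha+\eta^2/16\ge\eta^2/32.$$

Since $\eta/128\ge4\sqrt\alpha\ge4-\rho_0^2$, the radius reaches $2$ by iteration $\lfloor1/(4\eta)\rfloor+1$. This closes the induction and proves $\beta_2(\theta_t)\le\alpha$.

Finally, $\rho_{t+1}^2-\rho_t^2\le2\eta(\varphi_{t+1}-\varphi_t)$. Thus $\rho_t^2\le4+2\eta$, and the iterates stay in $\Theta$.

**Part (c).** Let $x=\langle n_1,\theta\rangle$ and $v=\langle n_2,\theta\rangle$, where $n_1,n_2\in\mathbb R^2$ are unit vectors with inner product $-\delta$. On $\Theta=\{|x|,|v|\le1\}$, the coefficients $\beta_1=x$ and $\beta_2=v_+^2$ are $\delta$-ideal. Start from $x_0=\alpha$ and $v_0=\sqrt\alpha$. With $q$ as above,

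$$x_{t+1}=x_t+\eta(1-x_t)-2\eta\delta q_t,\qquad v_{t+1}=v_t+2\eta q_t-\eta\delta(1-x_t).$$

For $t\le1/(4\eta)$, induction gives $0\le x_t\le\alpha+\eta t\le1/2$ and $-\eta\delta\le v_{t+1}-v_t\le-\eta\delta/4$. After these steps, $-\delta/2\le v\le\sqrt\alpha-\delta/16\le0$. From then on $q=0$, so $x$ increases to $1$ and $v$ decreases by at most $\delta$. The iterates stay in $\Theta$, and $\beta_2\le\alpha$ throughout.

**Part (d).** Let $k=1$, and let $\beta$ solve $\beta'=\beta^\gamma$ with $\beta(0)=1$, on the interval $\Theta$ where $0<\beta\le1$. There, $0<\beta',\beta''\le1$. Since $1-\beta(\theta)\le|\theta|$, GD increases $\theta$ without passing $0$.

Taylor's theorem gives $\beta(\theta_{t+1})\le\beta(\theta_t)+2\eta\beta(\theta_t)^{2\gamma}$. Hence each step increases $\int_\alpha^{\beta(\theta_t)}s^{-2\gamma}ds$ by at most $2\eta$, which proves the claim. $\square$

## D Proofs for Tensor Decomposition

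Let $\varepsilon=\alpha^{1/l}$, $h=\eta l\le1/(4l)$ and $v_{ij}=\langle u_i,z_j\rangle$. A superscript $+$ denotes the next iterate. GD reads

$$v_{ij}^+=v_{ij}+h\Big(\sigma_jv_{ij}^{l-1}-\sum_{k=1}^{r'}\langle u_i,u_k\rangle^{l-1}v_{kj}\Big),\tag{8}$$

where $\sigma_j=0$ for $j>r$.

We write $X=O_N(Y)$ if $|X|\le N^cY$ for a constant $c$ that depends only on $l$. Since $N\ge2$, this absorbs constant factors depending on $l$. We choose $c_l$ last. Thus each of the finitely many terms $O_N(\varepsilon^a)$ below, with $a>0$ fixed, can be made smaller than any prescribed power of $1/N$.

### D.1 Initialization

**Lemma 1.** Let $\mu=p/(6(dr')^2)$. With probability at least $1-p$:

1. $\mu\varepsilon\le|v_{ij}(0)|\le\varepsilon/\mu$ for all $i,j$.
2. The numbers $\log|T_{ij}|$ are pairwise at distance at least $\mu$.
3. The greedy matching selects an entry in every column.

*Proof.* For a standard Gaussian $G$, each of the events $|G|<\mu$ and $|G|>1/\mu$ has probability at most $\mu$. The density of $\log|G|$ is at most $1/2$, so a given pair violates item 2 with probability at most $\mu$. Hence items 1 and 2 fail with probability at most $3(dr')^2\mu=p/2$.

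For even $l$, all escape times are positive, and item 3 holds. Let $l$ be odd. If column $j$ is never selected, then deleting it in advance does not change the run. The run without column $j$ is independent of that column and leaves at least $r'-r+1$ rows unused. All these rows must have negative entries in column $j$, which has probability at most $2^{-(r'-r+1)}\le p/(2r)$. A union bound completes the proof. $\square$

We work on this event. In particular,

$$h|T_{ij}|=O_N(\varepsilon^{2-l}),\qquad(h|T_{ij}|)^{-1}=O_N(\varepsilon^{l-2}),\tag{9}$$

which gives the bound on $T_{\max}$ in Theorem 4.

Relabel rows and columns so that the $m$-th selected pair is $(m,m)$. Then $T_1<\dots<T_r=T_{\max}$. We call $x_i=v_{ii}$ for $i\le r$ the *matched* coordinates, and call all other coordinates *unmatched*. By convention, $x_i=0$ for $i>r$.

We may assume that $x_i(0)>0$ for $i\le r$. This is automatic for odd $l$. For even $l$, the sign change $u_i\mapsto-u_i$ commutes with GD.

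An unmatched pair $(i,j)$ with $j\le r$ is still available at selection number $m=\min\{i,j\}$. Therefore,

$$T_{ij}<0\qquad\text{or}\qquad T_{ij}\ge e^\mu T_m.\tag{10}$$

### D.2 Two Scalar Recursions

**Lemma 2 (Escape).** Let $y=v_{ij}$ with $j\le r$, and let $t\le2T_{\max}$. Suppose that at all steps before $t$, we have $0<|y|\le\sqrt\varepsilon$ and $y^+=y+hy^{l-1}(\sigma_j+O_N(\sqrt\varepsilon))$. Then $y(t)$ has the sign of $y(0)$, and

$$\big(y(0)/y(t)\big)^{l-2}=1-t/T_{ij}+O_N(\sqrt\varepsilon).\tag{11}$$

*Proof.* The relative change of $y$ in one step is at most $2h\sqrt\varepsilon$. So the sign is preserved, and Taylor's theorem gives

$$(y^+)^{2-l}=y^{2-l}-(l-2)h\big(\sigma_j+O_N(\sqrt\varepsilon)\big).$$

Sum over the steps, multiply by $y(0)^{l-2}$, and use (9). $\square$

**Lemma 3 (Saturation).** Let $\sigma\in(0,1]$, $x>0$ and $x^+=x+hx^{l-1}(\sigma-x^l+\xi)$, where $|\xi|\le\sigma/8$.

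1. If $x^l\le\sigma/2$, then $x^+\ge x+h\sigma x^{l-1}/4$ and $(x^+)^l\le\sigma$.
2. If $|x^l-\sigma|\le\sigma/2$, then $x^+>0$ and $(x^+)^l-\sigma=(1-c)(x^l-\sigma)+c\xi$ for some $c\in[h\sigma^2/2,1]$.

*Proof.* In case 1, the lower bound is immediate. The upper bound follows from $x^+\le(1+2h)x$ and $(1+2h)^l<2$.

In case 2, $|x^+-x|\le hx$. The mean value theorem gives the identity with $c=lh(\bar xx)^{l-1}$, for some $\bar x$ between $x$ and $x^+$. The bounds on $c$ follow from $\sigma^2/4\le x^{2l-2}\le9/4$, $(1-h)^l\ge3/4$ and $(1+h)^l\le e^{1/4}$. $\square$

### D.3 Proof of Proposition 2

Let $t^\circ$ be the first iteration at which an unmatched coordinate exceeds $5\varepsilon/\mu^2$ in absolute value, or $\lfloor2T_{\max}\rfloor$ if that is earlier. All one-step estimates below concern steps $t<t^\circ$. We will show that no unmatched coordinate exceeds this threshold at $t^\circ$.

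**Matched coordinates.** Suppose that $x_i\ge x_i(0)$ and $x_i^l\le3/2$ for all $i\le r$. For $k\ne i$, every term of $\langle u_i,u_k\rangle=\sum_jv_{ij}v_{kj}$ contains an unmatched coordinate. Thus $\langle u_i,u_k\rangle=O_N(\varepsilon)$.

For $i\le r$, let $S_i=\sum_{j\ne i}v_{ij}^2$. Then $S_i=O_N(\varepsilon^2)$ and $\varepsilon=O_N(x_i)$, so $\|u_i\|^{2l-2}=x_i^{2l-2}+O_N(x_i^{2l-4}S_i)$. Hence (8) becomes

$$x_i^+=x_i+hx_i^{l-1}(\sigma_i-x_i^l+\xi_i),\qquad\xi_i=O_N\big(S_i+\varepsilon^lx_i^{1-l}\big)=O_N(\varepsilon).\tag{12}$$

By Lemma 3 and induction, the supposed bounds hold up to $t^\circ$.

Let $t_i$ be the first iteration with $x_i>\sqrt\varepsilon$. Lemma 2 applies up to $\min\{t_i,t^\circ\}$. The left side of (11) is positive, so $\min\{t_i,t^\circ\}\le(1+O_N(\sqrt\varepsilon))T_i$. If $t_i\le t^\circ$, the left side at $t_i$ is $O_N(\sqrt\varepsilon)$, so $t_i=(1+O_N(\sqrt\varepsilon))T_i$.

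By Lemma 3, while $x_i^l\le\sigma_i/2$, doubling $x_i$ from a value $x$ takes at most $8\kappa/(hx^{l-2})$ steps. Summing a geometric series, we get $x_i^l\ge\sigma_i/2$ within $16\kappa\varepsilon^{1-l/2}/h$ steps after $t_i$. Another $O_N(\log(1/\varepsilon))/h$ steps give $x_i^l=\sigma_i+O_N(\varepsilon)$, and this estimate persists. By (9), both durations are $O_N(\sqrt\varepsilon)T_i$.

Consequently, there is $\nu=O_N(\sqrt\varepsilon)$ with $\nu\ge\sqrt\varepsilon$ such that, for all $t\le t^\circ$,

$$x_i\le\sqrt\varepsilon\ \text{ if }t\le(1-\nu)T_i,\qquad x_i^l=\sigma_i+O_N(\varepsilon)\ \text{ if }t\ge(1+\nu)T_i.\tag{13}$$

We call $[(1-\nu)T_i,(1+\nu)T_i]$ the *window* of $i$.

**Unmatched coordinates.** For an unmatched coordinate $y=v_{ij}$, write (8) as

$$y^+=(1-h\|u_i\|^{2l-2})y+hF,\qquad F=\sigma_jy^{l-1}-\sum_{k\ne i}\langle u_i,u_k\rangle^{l-1}v_{kj}.\tag{14}$$

Since $\|u_i\|^{2l-2}\le3$, the factor multiplying $y$ lies in $[0,1]$.

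Every summand in which $v_{kj}$ is unmatched is $O_N(\varepsilon^l)$. For $j>r$, this gives $F=O_N(\varepsilon^l)$. By (9), we then have $|y|\le\varepsilon/\mu+O_N(\varepsilon^2)$ up to $t^\circ$.

Now let $j\le r$. The only other summand has $k=j$, and $\langle u_i,u_j\rangle=x_jy+O_N(\varepsilon x_i+\varepsilon^2)$. Therefore,

$$F=(\sigma_j-x_j^l)y^{l-1}+O_N\big(\varepsilon^{l-1}(x_i+\varepsilon)\big).\tag{15}$$

In particular, $F=O_N(\varepsilon^{l-1})$ at every step. Let $m=\min\{i,j\}$.

*Phase 1: steps $t<(1-\nu)T_m$.* Here $x_i,x_j\le\sqrt\varepsilon$. By (14) and (15),

$$y^+=y+h\sigma_jy^{l-1}+h\,O_N(\varepsilon^{l-1/2}).$$

Let $Q=2+T_{\max}/|T_{ij}|=O_N(1)$. As long as $|y|\ge|y(0)|/Q$, this recursion has the form required by Lemma 2.

By (9), $\nu T_m\ge1$, so every iterate produced in this phase has index $t\le T_m$. For such $t$, (10) gives $\mu/2\le1-t/T_{ij}\le Q-1$. The right side of (11) thus lies in $[\mu/4,Q]$. By induction, through the end of the phase,

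$$|y(0)|/Q\le|y|\le4|y(0)|/\mu\le4\varepsilon/\mu^2.$$

*Phase 2: the remaining steps.* Assign each step to the first of the following cases that applies.

- **Row $i$ has been learned:** $i\le r$ and $t>(1+\nu)T_i$. Then $\|u_i\|^{2l-2}\ge1/(4\kappa^2)$, and
$$|y^+|\le\Big(1-\frac h{4\kappa^2}\Big)|y|+h|F|\le\max\{|y|,O_N(\varepsilon^{l-1})\}.\tag{16}$$
- **A transition is under way:** $t$ lies in the window of $j$, or $i\le r$ and $t$ lies in the window of $i$. There are at most $4\nu T_{\max}+2$ such steps. By (9), together they increase $|y|$ by at most $O_N(\nu\varepsilon^{2-l}\varepsilon^{l-1})=O_N(\varepsilon^{3/2})$.
- **Column $j$ has been learned, and row $i$ is still small.** In all remaining steps, $i>r$ or $t<(1-\nu)T_i$. This forces $m=j$ and $t>(1+\nu)T_j$. By (13) and (15), $F=O_N(\varepsilon^{l-1/2})$. By (9), together these steps increase $|y|$ by at most $O_N(\varepsilon^{3/2})$.

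Up to and including $t^\circ$, every unmatched coordinate therefore satisfies

$$|y|\le4\varepsilon/\mu^2+O_N(\varepsilon^{3/2})<5\varepsilon/\mu^2.$$

Hence $t^\circ=\lfloor2T_{\max}\rfloor$.

Finally, $\beta_{\Lambda_j}=x_j^l+O_N(\varepsilon^l)$. For any other $\Lambda$, each term of $\beta_\Lambda=\sum_i\prod_kv_{ij_k}$ contains an unmatched coordinate, so $\beta_\Lambda=O_N(\varepsilon)$. Since $\omega=\varepsilon^{1/3}$ dominates $O_N(\sqrt\varepsilon)$, the proposition follows from (13). $\square$

### D.4 Proof of Theorem 4

Let $n=\lceil4\kappa^2l\log(1/\varepsilon)/h\rceil$, so that $(1-h/(4\kappa^2))^n\le\varepsilon^l$. After iteration $(1+\nu)T_{\max}$, the first inequality in (16) holds for every unmatched coordinate in rows $i\le r$, including those with $j>r$. Since $F=O_N(\varepsilon^{l-1})$, these coordinates are $O_N(\varepsilon^{l-1})$ after $n$ steps, and remain so up to $2T_{\max}$.

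We now insert this bound into (14), for $i\le r$. The term $\sigma_jy^{l-1}$ and the summands with $k\le r$ are $O_N(\varepsilon^{(l-1)^2})$. The summands with $k>r$ are $O_N(\varepsilon^l)$. Since $(l-1)^2\ge l$, we obtain $F=O_N(\varepsilon^l)$.

Likewise, $S_i=O_N(\varepsilon^{2l-2})$ and $x_i^l\ge\sigma_i/2$, so (12) holds with $\xi_i=O_N(\varepsilon^l)$. After another $n$ steps, (16) and Lemma 3 give

$$x_i^l=\sigma_i+O_N(\varepsilon^l),\qquad v_{ij}=O_N(\varepsilon^l)\qquad(i\le r,\ j\ne i),$$

and these estimates persist up to $2T_{\max}$. Rows $i>r$ have norm $O_N(\varepsilon)$. Therefore,

$$\|\mathcal T_{U_t}-\mathcal T^\star\|_F\le\sum_{i\le r}\|u_i^{\otimes l}-\sigma_iz_i^{\otimes l}\|_F+\sum_{i>r}\|u_i\|^l=O_N(\alpha).$$

By (9), $\nu T_{\max}+2n+1\le\omega T_{\max}$. So the bound holds on the whole interval stated in the theorem. $\square$
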